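# A Quadratic Speedup and Its Limits for Noiseless Improving Bandits with Bernstein Reward Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In an improving bandit, the reward of each of $n$ arms grows with the number of times it is pulled. For concave reward curves, Heidari, Kearns and Roth bound the policy regret by $n\tau$, where $\tau$ is the number of pulls their estimates need to single out the best arm. We determine how far this bound can be lowered when rewards are observed exactly and the curves are *Bernstein*, meaning that their increments are completely monotone. This class contains the exponential, hyperbolic and power-law learning curves and all their mixtures.

For rewards in $[0,1]$ and a known horizon $T$, the regret drops to $O(n\sqrt{\tau\ln T})$. We prove a matching lower bound for $\ln^3T\le\tau\le T$ and $n\le T^{1/3}$. The minimax regret is sublinear exactly when $n=o(\sqrt T)$, and it then equals $(1+o(1))(n-1)\sqrt{T\ln(\sqrt T/n)}$. For rewards of unknown scale, the optimal competitive ratio is $\Theta(1+(n^2/T)^{1/3}+n/T)$ with randomization and, for $T\ge2n$, $\Theta(1+n^2/T)$ without it. One explicit pair of curves underlies all of the lower bounds.

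## 1 Introduction

A decision maker has $T$ tasks to distribute among $n$ workers, each of whom gets better with practice. Ideally all the tasks would go to one worker, but finding out which one requires training several. [Heidari *et al.*, 2016] formalized this as the *improving bandit* problem. They measure performance by *policy regret*, the shortfall against the best allocation of the $T$ pulls.

Their algorithm observes rewards exactly and assumes that each curve is increasing and concave. The unseen part of a curve then lies between a horizontal line and a tangent line. If these bounds separate the best arm from the others after $\tau$ pulls of each, the regret is at most $n\tau$. For concave curves this is optimal, and the worst-case regret is linear in $T$ even with two arms [Metelli *et al.*, 2022; Patil *et al.*, 2023].

The hard instances behind these results rise along a line and then stop at a corner. The curves commonly used to describe learning, such as $1-e^{-\lambda t}$, $t/(t+s)$ and $1-(1+t)^{-\alpha}$, have more structure. Their first differences are positive, their second differences are negative, and the signs keep alternating at every order. We call curves with this property *Bernstein curves*. They form an infinite-dimensional class with no restriction on how slowly an arm may learn. Tangent lines do not exploit this structure, as the next example shows.

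**Example 1** *Take two arms with the same curve $1-e^{-t/T}$. The algorithm of [Heidari et al., 2016] never eliminates either arm, so it trains each for half of the horizon. Its policy regret is $(1-e^{-1/2})^2T+O(1)\approx0.15\,T$.*

We show that $m$ pulls of a Bernstein arm reveal its curve up to time about $m^2$, and in general no further. From this we derive tight versions of the standard guarantees for improving bandits. In the table, the middle column is earlier work and the right column is ours. Observations are exact throughout, and the regret bounds assume rewards in $[0,1]$ and a known horizon.

| | Concave curves | Bernstein curves |
|---|---|---|
| Regret in terms of $\tau$ | $O(n\tau)$ | $O(n\sqrt{\tau\ln T})$, tight if $\tau\ge\ln^3T$ and $n\le T^{1/3}$ |
| Minimax regret, $n=o(\sqrt T)$ | $\Theta(T)$ | $(1+o(1))(n-1)\sqrt{T\ln(\sqrt T/n)}$ |
| Deterministic ratio, $T\ge2n$ | $\Theta(n)$ | $\Theta(1+n^2/T)$ |
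| Randomized ratio | $\Theta(\sqrt n+n/T)$ | $\Theta(1+(n^2/T)^{1/3}+n/T)$ |

The lower bounds are the less expected half. A Bernstein curve extends to an analytic function, so exact knowledge of it on any real interval would determine it everywhere. A bandit algorithm sees it only at the integers. This alone forces regret of order $\sqrt{T\ln T}$ with two arms, in a problem that has no noise.

Section 2 sets up the model. Section 3 establishes what $m$ pulls do and do not reveal, and proves the two regret theorems. Section 4 removes the bound on the rewards and treats competitive ratios. Section 5 lists open questions.

### 1.1 Related Work

Policy regret is due to [Arora *et al.*, 2012]. Our model, the parameter $\tau$ and the optimistic and pessimistic estimates come from [Heidari *et al.*, 2016]. [Lindner *et al.*, 2021] extend that work to curves that rise and then fall. [Metelli *et al.*, 2022; Fiandri *et al.*, 2024] allow stochastic rewards and bound the regret in terms of how quickly the increments decay. We assume no rate of decay, but we need exact observations.

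For concave curves, [Patil *et al.*, 2023] obtain a deterministic competitive ratio of order $n$, and [Blum and Ravichandran, 2025] place the randomized ratio between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$. [Li, 2026] proves the tight bound $\Theta(\sqrt n+n/T)$. [Blum *et al.*, 2026] get smaller powers of $n$ when $f(t)\ge f(T)(t/T)^\beta$ for some $\beta<1$. Bernstein curves can be linear, so they need not satisfy that condition. Our algorithm in Section 4 is Li's probe-and-commit scheme with a new score, and we reuse its sampling argument. Hiding one good arm among identical decoys is a device common to these papers.

The square root has a classical source: $x^t$ is well approximated on $[0,1]$ by polynomials of degree about $\sqrt t$ [Newman and Rivlin, 1976; Sachdeva and Vishnoi, 2014]. A similar threshold appears in approximate inclusion-exclusion [Linial and Nisan, 1990]. Our two analytic tools, Blaschke products and alternating sums over Chebyshev points, are standard in approximation theory. Mixtures of exponentials have been used to forecast training curves by [Swersky *et al.*, 2014]. [Brown and Grabovsky, 2024] determine how well a completely monotone function can be extrapolated from *approximate* values on an interval, whereas our data are exact values at finitely many points.

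## 2 Model and Preliminaries

There are $n\ge2$ arms and $T$ steps. The $t$th pull of arm $i$ pays and reveals $f_i(t)$. We set $f_i(0)=0$, $\Delta_i(t)=f_i(t)-f_i(t-1)$ and $F_i(t)=\sum_{s\le t}f_i(s)$. Unless stated otherwise, the algorithm knows $T$ and may randomize.

A curve $f$ is *Bernstein* if there is a finite positive measure $\mu$ on $[0,1]$ such that
$$\Delta(t)=\int x^{t-1}\,d\mu(x)\qquad(t\ge1,\ \text{with } 0^0=1).$$
By Hausdorff's moment theorem, this is equivalent to the differences of $f$ of orders $1,2,3,\dots$ being alternately nonnegative and nonpositive. Let $\mathcal B$ be the set of Bernstein curves and $\mathcal B_1$ the set of those bounded by 1. Besides the examples above, $\mathcal B$ contains constant rewards, $\ln(1+t)$, and $t^\beta$ for $0<\beta\le1$. It is closed under nonnegative linear combinations.

Since $F_i(t)/t$ is nondecreasing, any pull counts $N_i$ that sum to $T$ satisfy
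$$\sum_iF_i(N_i)\le\max_iF_i(T)=:\mathrm{OPT}.\tag{1}$$
This is Proposition 1 of [Heidari *et al.*, 2016]. We write $*$ for an arm attaining the maximum. If an algorithm collects total reward $r$, its policy regret is $\mathrm{OPT}-\mathbb Er$. Its competitive ratio is the supremum of $\mathrm{OPT}/\mathbb Er$ over instances with $\mathrm{OPT}>0$.

By concavity, $f(t)/t$ is nonincreasing. So is its weighted average $2F(t)/(t(t+1))$. Hence for $s\le t$,
$$f(s)\ge\frac st f(t),\qquad F(t)\ge\frac t2f(t),\qquad F(s)\ge\frac{s^2}{t^2}F(t).\tag{2}$$

For curves bounded by 1, the pessimistic and optimistic estimates after $t\le T$ pulls are
$$q_i^t=F_i(t)+(T-t)f_i(t),\qquad p_i^t=F_i(t)+\sum_{s=t+1}^T\min\{1,\,f_i(t)+(s-t)\Delta_i(t)\}.$$
The first is nondecreasing in $t$, the second is nonincreasing, and both equal $F_i(T)$ at $t=T$. The quantity $\tau(T)$ is the least $t\ge1$ with $q_*^t>p_i^t$ for all $i\ne *$. If there is no such $t$, we put $\tau(T)=T$.

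Finally, a *fit* of an arm is any curve $\hat f$ in the class under discussion, $\mathcal B$ or $\mathcal B_1$, that matches the rewards observed from that arm. A fit exists because the true curve is one. We fix an arbitrary deterministic rule for choosing fits, and a hat marks any quantity computed from them.

## 3 Bounded Reward Functions

### 3.1 Extrapolating a Single Arm

We begin with two facts about one curve. Neither requires a bound on the rewards, and we use both again in Section 4. The first says that every fit is accurate far beyond the data.

**Proposition 1** *If $f,\hat f\in\mathcal B$ agree at $1,\dots,m$, then for every $t\ge1$,*
$$|f(t)-\hat f(t)|\le7e^{-m^2/t}\,\big(f(t)+\hat f(t)\big).$$

**Proof** We may assume $t>m$. For $\operatorname{Re}z>0$ let $e_x(z)=(1-x^z)/(1-x)$, with $e_0(z)=1$ and $e_1(z)=z$. If $x=e^{-\lambda}\in(0,1)$, then
$$|1-x^z|\le\min\{2,\lambda|z|\}\le\frac{2|z+t|}{t}\min\{1,\lambda t\},\qquad 1-x^t\ge(1-e^{-1})\min\{1,\lambda t\}.$$
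Thus $|e_x(z)|\le3.5\,e_x(t)\,|z+t|/t$, and this also holds for $x\in\{0,1\}$. So $f(z)=\int e_x(z)\,d\mu(x)$ extends $f$ holomorphically to the right half-plane, and likewise for $\hat f$. The function
$$h(z)=\frac{t}{z+t}\big(f(z)-\hat f(z)\big)$$
is bounded there by $M=3.5(f(t)+\hat f(t))$ and vanishes at $1,\dots,m$.

By the Schwarz lemma, dividing such a function by the factor $(z-j)/(z+j)$ of one of its zeros preserves the bound $M$. Doing this $m$ times gives
$$\tfrac12|f(t)-\hat f(t)|=|h(t)|\le M\prod_{j=1}^m\frac{t-j}{t+j}\le M\prod_{j=1}^me^{-2j/t}\le Me^{-m^2/t}.\qquad∎$$

The second fact is the example behind our lower bounds. The intuition comes from a lazy random walk on a cycle of length $2m$. The walk cannot reach the opposite vertex in fewer than $m$ steps, and it typically needs about $m^2$. We build two curves whose increments differ by a multiple of the probability of being at that vertex. A damping parameter $\theta$ controls when the curves level off.

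**Proposition 2** *For every integer $m\ge1$ and every $\theta\in(0,1]$ there are $g^+,g^-\in\mathcal B$, with measures supported in $[0,\theta]$, such that:*

*(a) the difference $g^+-g^-$ is nondecreasing and vanishes at $0,1,\dots,m$;*

*(b) for $s>m$, its increment from $s$ to $s+1$ is at least $m\,s^{-1/2}\,\theta^s e^{-m^2/(s-m)}$;*

*(c) $g^-\le m^2$. If $\theta<1$, then $g^+\le Z:=m^2+1/(1-\theta)$. If $\theta=1$, then $g^+(t)\ge t$.*

**Proof** Let $x_j=\cos^2(\pi j/2m)$ for $j=0,\dots,2m-1$. The measure of $g^+$ puts unit mass at $\theta x_j$ for each even $j$. The measure of $g^-$ does the same for each odd $j$.

Expand $\cos^{2s}\phi=4^{-s}\sum_{|\ell|\le s}\binom{2s}{s+\ell}e^{2i\ell\phi}$ and sum over $j$. The increment of $g^+-g^-$ from $s$ to $s+1$ is then
$$\theta^s\sum_{j=0}^{2m-1}(-1)^jx_j^s=2m\,\theta^s\,4^{-s}\sum_{\substack{|\ell|\le s\\ \ell\equiv m\ (\mathrm{mod}\ 2m)}}\binom{2s}{s+\ell}.$$
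This is nonnegative, and it is zero for $s<m$, which proves (a).

For (b), keep only the term $\ell=m$. We have $4^{-s}\binom{2s}{s}\ge1/(2\sqrt s)$ and
$$\binom{2s}{s}\Big/\binom{2s}{s+m}=\prod_{j=1}^m\Big(1+\frac{m}{s-m+j}\Big)\le e^{m^2/(s-m)}.$$

For (c), the index $j=0$ contributes $1+\theta+\dots+\theta^{t-1}$ to $g^+(t)$. Any other index contributes at most $1/(1-x_j)=\csc^2(\pi j/2m)$ to its curve. Apply the identity $\sum_{j=1}^{N-1}\csc^2(\pi j/N)=(N^2-1)/3$ with $N=m$ and $N=2m$. The bounds for even $j\ne0$ add up to $(m^2-1)/3$, and those for odd $j$ add up to $m^2$. ∎

### 3.2 The Online Setting

Proposition 1 lets us compute the estimates $p_i^t$ and $q_i^t$ almost exactly long before pull $t$ takes place. Algorithm 1 does this and commits as soon as the estimates identify a nearly optimal arm. It is not told $\tau(T)$.

> **Algorithm 1** Comparing extrapolated estimates
>
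> Let $\Lambda=\ln(14T^2)$.
>
> **For** $m=1,2,\dots$, while time remains:
> 1. Pull each arm once, and fit $\hat f_i\in\mathcal B_1$ to its $m$ rewards.
> 2. Let $t=\min\{T,\max\{m,\lfloor m^2/\Lambda\rfloor\}\}$.
> 3. **If** some arm $j$ has $\hat q_j^t\ge\hat p_i^t-2$ for all $i\ne j$, spend all remaining pulls on $j$.

For the lower bounds we need exploration to be costly even among identical arms. We arrange this by adding a common rising component to every curve.

**Lemma 1** *Let $f_i=\alpha b+g_i$, where $\alpha\ge0$ and $b,g_1,\dots,g_n\in\mathcal B$, and let $nm<T$. Any run in which $J$ arms receive more than $m$ pulls falls short of $\mathrm{OPT}$ by at least*
$$\alpha(J-1)\,m\,\big(b(T-nm)-b(m)\big).$$

**Proof** Let $B(t)=\sum_{s\le t}b(s)$. Applying (1) to the $g_i$ shows that the shortfall is at least $\alpha\big(B(T)-\sum_iB(N_i)\big)$. Since $b$ is nondecreasing, transferring a pull to the most-pulled arm does not decrease $\sum_iB(N_i)$. Transfer pulls until $J-1$ other arms have exactly $m$ and the rest have none. This gives
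$$\sum_iB(N_i)\le B\big(T-(J-1)m\big)+(J-1)B(m)\le B(T)-(J-1)m\big(b(T-nm)-b(m)\big).\qquad∎$$

Given two curves $f^-\le f^+$ that agree at $1,\dots,m$, let $I_0$ be the instance in which every arm has curve $f^-$. Let $I_i$ be the instance in which arm $i$ has $f^+$ instead. We use two observations repeatedly.

- For a fixed random seed, the runs on $I_0$ and $I_i$ coincide until arm $i$ is pulled for the $(m+1)$st time.
- If that pull never happens, the reward on $I_i$ is at most $F^-(T)$ by (1). The shortfall is then at least $G:=F^+(T)-F^-(T)$.

**Theorem 1** *If all curves lie in $\mathcal B_1$, the policy regret of Algorithm 1 is at most*
$$n\min\Big\{\tau(T),\ \Big\lceil\sqrt{\tau(T)\ln(14T^2)}\,\Big\rceil\Big\}+4.$$
*Conversely, let $T$ exceed an absolute constant, let $n\le T^{1/3}$, and let $\tau$ be an integer with $\ln^3T\le\tau\le T$. Then every algorithm, even one that is told $\tau$, has policy regret at least $n\sqrt{\tau\ln T}/2000$ on some instance with curves in $\mathcal B_1$ and $\tau(T)\le\tau$.*

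**Proof** In round $m$, each $s\le t$ satisfies $s\le m$ or $s\le m^2/\Lambda$. By Proposition 1, $|\hat f_i(s)-f_i(s)|\le14e^{-\Lambda}=T^{-2}$ in both cases. The errors in $\hat p_i^t$ and $\hat q_i^t$ are therefore at most
$$T^{-2}\Big(T+2\sum_{u=1}^{T-1}u\Big)=1.$$
Consequently, an arm $j$ that passes the test has $F_j(T)\ge q_j^t\ge p_i^t-4\ge F_i(T)-4$ for every $i\ne j$. Also, arm $*$ passes whenever $t\ge\tau(T)$, because then $q_*^t\ge p_i^t$ for all $i\neq *$. This happens by round $m_0=\min\{\tau(T),\lceil\sqrt{\tau(T)\Lambda}\rceil\}$.

If $T\le nm_0$, the claimed bound is trivial. Otherwise the chosen arm receives all but at most $nm_0$ pulls, and the regret is at most $nm_0+4$.

We turn to the lower bound. Put $L=\ln T$ and
$$m=\lfloor\sqrt{\tau L}/100\rfloor,\qquad\theta=e^{-4L/\tau},\qquad s_0=\lceil\tau/200\rceil.$$
Take $g^\pm$ and $Z$ from Proposition 2, let $b(t)=1-\theta^t$, and define
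$$f^\pm=\frac b2+\frac{g^\pm}{2Z}\in\mathcal B_1.$$
The asymptotics below are as $T\to\infty$, uniformly in $n$ and $\tau$.

*The two curves separate.* We have $m/s_0\le2/L$ and $Z=O(\tau L)$. Summing Proposition 2(b) over $s_0\le s<2s_0$ gives
$$\gamma:=f^+(2s_0)-f^-(2s_0)\ge\frac{ms_0}{2Z\sqrt{2s_0}}\cdot\theta^{2s_0}\cdot e^{-m^2/(s_0-m)}.$$
The three factors are $\Omega(L^{-1/2})$, $T^{-0.04-o(1)}$ and $T^{-0.02-o(1)}$, so $\gamma\ge T^{-0.1}$. Since $nm\le T^{5/6}\sqrt L$, it follows that $G\ge(T-2s_0)\gamma\ge nm$.

*Each $I_i$ with $i\ge1$ has $\tau(T)\le\tau$.* The measure of $f^-$ has mass at most 1 and is supported in $[0,\theta]$. Hence $\Delta^-(\tau)\le\theta^{\tau-1}\le T^{-3}$. As $2s_0\le\tau$, every $j\ne i$ satisfies
$$q_i^\tau-p_j^\tau\ge F^+(\tau)-F^-(\tau)-T^2\Delta^-(\tau)\ge\gamma-1/T>0.$$

*Some $I_i$ with $i\ge1$ has large regret.* Because $\tau\ge L^3$, we have $b(m)\le4Lm/\tau\le0.04$. We also have $b(T-nm)\ge1-T^{-2}$. The bound in Lemma 1 is thus at least $(J-1)m/3$.

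Fix the seed and run the algorithm on $I_0$. List the arms in the order in which they receive their $(m+1)$st pull, followed by those that never receive it. Suppose arm $i$ is in position $j$. If it receives that pull, then $J\ge j$ in the run on $I_i$. If it does not, the shortfall on $I_i$ is at least $G\ge nm$. In both cases the shortfall is at least $(j-1)m/3$.

Averaging over $i$ and over the seed, some $I_i$ has regret at least $(n-1)m/6\ge n\sqrt{\tau L}/2000$. ∎

Since $\tau(T)\le T$, Theorem 1 already gives a bound that does not depend on the instance. We now find the best such bound, including its leading constant. Let $R(n,T)$ be the minimax policy regret over instances with curves in $\mathcal B_1$, and let
$$\rho=\sqrt T/n.$$

**Theorem 2** *As $\rho\to\infty$, with $n\ge2$ fixed or growing,*
$$R(n,T)=(1+o(1))\,(n-1)\sqrt{T\ln\rho},$$
*and a deterministic algorithm attains this value. For all $n\ge2$ and $T\ge1$,*
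$$R(n,T)=\Theta\Big(\min\Big\{T,\ n\sqrt{T\ln(2+\rho)}\Big\}\Big).$$

In particular, the minimax regret with two arms is asymptotic to $\sqrt{(T\ln T)/2}$.

The idea of the lower bound is as follows. Averaging over the position of a hidden arm, as we did above, loses a factor of two, because the search ends halfway on average. So we use the hidden arm only as a threat. Missing it costs far more than a complete search, which forces a good algorithm to examine nearly every arm. We then charge the algorithm on $I_0$, where there is nothing to find.

**Proof** For the upper bound, pull each arm $m=\lceil\sqrt{T\ln\rho}\rceil$ times, which takes $o(T)$ steps. Then commit to the arm with the largest $\hat F_i(T)$. By Proposition 1,
$$|\hat F_i(T)-F_i(T)|\le14Te^{-m^2/T}\le14n\sqrt T.$$
The regret is at most $(n-1)m+28n\sqrt T=(1+o(1))(n-1)\sqrt{T\ln\rho}$.

For the lower bound, fix $\delta\in(0,1/3)$ and set
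$$m=\big\lfloor\sqrt{(1-3\delta)T\ln\rho}\big\rfloor,\qquad\theta=1-1/T,\qquad b(t)=1-e^{-t/\sqrt{mT}}.$$
Take $g^\pm$ and $Z=m^2+T$ from Proposition 2, and define $f^\pm=(1-\delta)b+\delta g^\pm/Z\in\mathcal B_1$. Note that
$$nm\le T\sqrt{\ln\rho}\,/\rho=o(T).\tag{3}$$

The increment of $f^+-f^-$ from $s$ to $s+1$ is counted $T-s$ times in $G$. For large $\rho$ and $(1-\delta)T\le s<T$, we have $m\ge\sqrt s$, $\theta^s\ge1/e$ and
$$\frac{m^2}{s-m}\le\frac{1-3\delta}{1-2\delta}\ln\rho\le(1-\delta)\ln\rho.$$
Parts (a) and (b) of Proposition 2 now give, for some $c_\delta>0$,
$$G\ge\frac\delta Z\cdot\frac{\lfloor\delta T\rfloor^2}{2}\cdot\frac{\rho^{\delta-1}}e\ge c_\delta\frac{T\rho^{\delta-1}}{\ln\rho}.$$
Comparing with (3), we get $nm/G\to0$.

Consider any algorithm. If its regret exceeds $nm$ on some $I_i$, it already satisfies the bound we are about to prove. Otherwise $\Pr[N_i\le m]\le nm/G$ on $I_i$ for every $i\ge1$, since the shortfall is never negative. This probability is the same on $I_0$. Therefore, on $I_0$,
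$$\mathbb E[J-1]\ge n(1-nm/G)-1=(1-o(1))(n-1).$$
By (3), $b(m)\to0$ and $b(T-nm)\to1$. Lemma 1 then shows that the regret on $I_0$ is at least $(1-\delta-o(1))(n-1)m$. Letting $\delta\to0$ proves the first statement.

The second statement follows from the first when $\rho\ge\rho_0$, for a large absolute constant $\rho_0$. When $\rho<\rho_0$ we must show that $R(n,T)=\Omega(T)$. The value $R$ is nondecreasing in $n$: an algorithm for $n$ arms can be run on fewer arms by simulating arms with reward zero and using the saved pulls at the end.

If $n'=\lfloor\sqrt T/\rho_0\rfloor\ge2$, then $R(n,T)\ge R(n',T)=\Omega(n'\sqrt T)=\Omega(T)$. Otherwise $T<4\rho_0^2$. In that case, hiding one arm with constant reward 1 among arms with reward 0 gives $R(n,T)\ge1/2=\Omega(T)$. ∎

We close the section with a remark on precision. Suppose the curves in Proposition 1 agree at $1,\dots,m$ only to within $\epsilon$. Let $P_j(z)=\prod_{i\le m,\,i\ne j}\frac{z-i}{z+i}$, so that $|P_j|\le1$ on the half-plane and
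$$|P_j(j)|=\frac{2\,j!\,j!\,(m-j)!}{(m+j)!}\ge2\cdot9^{-m}.$$
Subtracting $\sum_jh(j)P_j(z)/P_j(j)$ from $h$ restores its zeros, so the proposition holds with an extra additive term $2m9^m\epsilon$. The upper bound of Theorem 2 therefore needs only $O(\sqrt{T\ln T})$ bits of each reward. This is still very high precision, and we do not claim our upper bounds under noise of constant size.

## 4 Unbounded Reward Functions

We now allow arbitrary curves in $\mathcal B$. There is no longer a natural unit for regret, so we use the competitive ratio. This measure is also informative when $n\gg\sqrt T$, where the minimax regret is linear. With that many arms, an algorithm must balance how many it examines against how far ahead it can see on each.

> **Algorithm 2** Probe, extrapolate and commit, with parameter $1\le s\le\min\{n,T/2\}$
>
> 1. Choose $s$ distinct arms uniformly at random, and pull each $m=\lfloor T/(2s)\rfloor$ times.
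> 2. Let $t=\min\{T,\max\{1,\lfloor m^2/4\rfloor\}\}$. Fit $\hat f_i\in\mathcal B$ to each sampled arm and give it the score $\hat f_i(t)$.
> 3. Spend all remaining pulls on a sampled arm of highest score.

**Theorem 3** *Suppose all curves lie in $\mathcal B$.*

*(a) For all $n\ge2$ and $T\ge1$, the optimal competitive ratio of randomized algorithms is*
$$\Theta\big(1+(n^2/T)^{1/3}+n/T\big).$$

*(b) For $T\ge2n$, the optimal competitive ratio of deterministic algorithms is $\Theta(1+n^2/T)$.*

*(c) As $\rho=\sqrt T/n\to\infty$, both ratios are $1+\Theta(\sqrt{\ln\rho}/\rho)$.*

*The orders in (a) and (b) are also attained without knowledge of $T$.*

**Proof** We first analyze Algorithm 2. The score of an arm depends only on its first $m$ rewards, so it is well defined for unsampled arms too. Each score is within a factor 2 of $f_i(t)$. For $t=1$ it is exact, and otherwise this follows from Proposition 1, because $7e^{-4}<1/3$. Since $m\ge T/(4s)$, we also have
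$$t/T\ge\min\{1,\,m^2/(8T)\}\ge\min\{1,\,T/(128s^2)\}.$$

Let $D$ be the set of arms other than $*$ whose score is at least that of $*$. If the sample meets $D$, then by (2) the chosen arm $j$ satisfies
$$f_j(T)\ge f_j(t)\ge\frac{f_*(t)}4\ge\frac{t}{4T}f_*(T)\ge\frac{t}{4T^2}\,\mathrm{OPT}.$$
This arm is pulled at least $T/2$ times. By (2), the reward is at least $F_j(T)/4\ge Tf_j(T)/8\ge\frac{t}{32T}\mathrm{OPT}$.

Conditioned on missing $D$, the sample is uniform among the remaining arms, so it contains $*$ with probability at least $s/n$. When it does, $*$ is chosen and the reward is at least $\mathrm{OPT}/4$. The competitive ratio is therefore at most
$$\max\{32T/t,\ 4n/s\}=O\big(1+s^2/T+n/s\big).$$
Taking $s=n$ requires no randomness and gives the upper bound in (b). Taking $s=\min\{n,\lfloor T/2\rfloor,\lceil(nT)^{1/3}\rceil\}$ gives the upper bound in (a) for $T\ge2$. For $T=1$, pull a random arm.

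If $T$ is unknown, restart the algorithm in epochs of lengths $H=1,2,4,\dots$ for (a), or $H=2n,4n,\dots$ for (b). When it pulls arm $i$ for the $u$th time within an epoch, report $f_i(u)$ to it. That value has been observed by then, and the reward actually collected is at least as large. The last completed epoch has $H>T/4$, so $\max_iF_i(H)\ge\mathrm{OPT}/16$ by (2). Only a constant factor is lost.

For the lower bounds in (a) and (b), let $f^\pm$ be the curves $g^\pm$ of Proposition 2 with $\theta=1$. We also allow $m=0$, with $f^+(t)=t$ and $f^-=0$. The instances $I_1,\dots,I_n$ share the same value $\mathrm{OPT}\ge T^2/2$. If arm $i$ receives at most $m$ pulls on $I_i$, the reward is at most $m^2T\le(2m^2/T)\,\mathrm{OPT}$.

Take $m=\lfloor T/n\rfloor$. A deterministic algorithm pulls some arm $i$ at most $m$ times on $I_0$, and hence on $I_i$. Its ratio is at least $T/(2m^2)\ge n^2/(2T)$. Since every ratio is at least 1, this proves (b).

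For a randomized algorithm and any $m$, each seed gives more than $m$ pulls to at most $T/(m+1)$ arms of $I_0$. Averaging over $i$ and the seed, some $I_i$ satisfies
$$\frac{\mathbb Er}{\mathrm{OPT}}\le\frac{2m^2}{T}+\frac{T}{(m+1)n}.$$
The right side is at most $3(T/n^2)^{1/3}$ for $m=\lfloor(T^2/n)^{1/3}\rfloor$, and it equals $T/n$ for $m=0$. This proves (a).

For (c), run the algorithm from the proof of Theorem 2, with $m=\lceil\sqrt{T\ln\rho}\rceil$ and fits in $\mathcal B$. Proposition 1 gives $\hat F_i(T)=(1+O(1/\rho))F_i(T)$ for every arm. The chosen arm receives at least $T-nm$ pulls, so by (2) the reward is at least
$$(1-nm/T)^2\,(1-O(1/\rho))\,\mathrm{OPT}=\big(1-O(\sqrt{\ln\rho}/\rho)\big)\mathrm{OPT}.$$
In the other direction, curves in $\mathcal B_1$ yield total reward at most $T$. Every competitive ratio is thus at least $1+R(n,T)/T$, which is $1+\Omega(\sqrt{\ln\rho}/\rho)$ by Theorem 2. ∎

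Two contrasts with concave curves stand out. For concave curves the optimal ratio stays of order $\sqrt n$ however long the horizon is, whereas for Bernstein curves and a known horizon it tends to 1 once $T\gg n^2$. Also, for $2n\le T\le n^2$, randomization reduces the deterministic ratio to its cube root, compared with its square root in the concave case.

## 5 Future Directions

For exactly observed Bernstein curves, $m$ pulls are worth about $m^2$. This rate determines the minimax regret and both competitive ratios, and it determines the dependence on $\tau$ over the range covered by Theorem 1. Several questions remain.

- **The critical window.** When $n=c\sqrt T$, we know the regret and the competitive ratios only up to constant factors. Do $R(n,T)/T$ and the optimal ratios converge, and to which functions of $c$?
- **Very small $\tau$.** The lower bound in Theorem 1 needs $\tau\ge\ln^3T$, so that the curves are still rising while they are explored. We do not know the optimal dependence on $\tau$ below this point.
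- **Curves that rise and then fall.** A difference of two Bernstein curves can model learning together with fatigue. The optimal policy may then use several arms. Is the minimax regret still of order $n\sqrt{T\ln T}$ for fixed $n$ when both components are bounded?
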